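# Following Any Nonlinear ℓ₁-Regularized Solution Path in an Optimal Number of Lars Steps

Claude

*Autonomous unpublished manuscript*

Yuan and Zou (2009) proposed replacing the loss in an ℓ₁-regularized problem by a quadratic spline and following the resulting path exactly with a generalized Lars algorithm. Their algorithm can take exponentially many steps. We show that two changes make it optimal in the worst case: the penalty is also approximated by a spline, and the knots are randomized. For every convex loss and every $n\times p$ design, the error along the whole path is at most $\epsilon$ times the null loss. The expected number of steps is $O((n+p)/\sqrt\epsilon)$ per halving of the tuning parameter, with an absolute constant, and we prove a matching lower bound. The algorithm also adapts to the data. For the usual losses, if some primal–dual path with $K$ linear pieces attains the same duality gap over such a range, then the expected number of steps is $O((n+p)K\log(1/\epsilon))$.

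KEY WORDS: Duality gap; ℓ₁-regularization; LARS; Quadratic spline; Randomized algorithm; Solution path.

## 1. INTRODUCTION

Given observations $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ with $\mathbf x_i\in\mathbb R^p$, an ℓ₁-regularized linear predictor minimizes

$$F_\lambda(\beta)=L_n(\beta)+\lambda\|\beta\|_1,\qquad L_n(\beta)=\frac1n\sum_{i=1}^nL(y_i,\mathbf x_i'\beta).\tag{1}$$

We assume only that each $L(y_i,\cdot)$ is finite, convex and nonnegative. Because $\lambda$ is chosen after fitting, the object to be computed is the whole solution path. Let $\Delta=L_n(0)>0$ be the null loss and let $0<\epsilon\le1$. A path $\hat\beta(\cdot)$ is *$\epsilon$-accurate* if $F_\lambda(\hat\beta(\lambda))\le\min F_\lambda+\epsilon\Delta$ for every $\lambda$.

For least squares and other piecewise quadratic losses the path is piecewise linear. Lars-type algorithms follow it with one rank-one update per step and no iterative solver (Osborne, Presnell, and Turlach 2000; Efron et al. 2004; Rosset and Zhu 2007). For other losses the usual approach is local: solve (1) at selected values of $\lambda$ and interpolate (Park and Hastie 2007; Friedman, Hastie, and Tibshirani 2010). Yuan and Zou (2009) proposed a global alternative, the efficient global approximation (EGA) path. They approximate the loss once by a quadratic spline and then run Lars. They proved that the approximation converges and supported its efficiency by experiments.

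The existing theory favors the local approach. On a fixed range of $\lambda$, $O(1/\sqrt\epsilon)$ calls to a solver suffice (Giesen et al. 2012; Mairal and Yu 2012; Ndiaye et al. 2019), and less work is needed for smooth paths (Dong, Grigas, and Gupta 2025). In contrast, the Lasso path, which is a special EGA path, can have $(3^p+1)/2$ pieces (Mairal and Yu 2012). For least squares with $n\ge p$, Li and Singer (2018) showed that adding Gaussian noise of size $\sigma$ to the design leaves $O(n^{1.1}(p/\sigma)^6)$ pieces with constant probability. Sharma (2026) bounded the expected number in the same model. Schmelzer and Hastie (2026) still list the length of the path among the open issues for homotopy methods. We know of no polynomial bound for a Lars-type algorithm with a general convex loss.

In this article we determine the worst-case cost of global approximation. We construct a randomized EGA path that is always $\epsilon$-accurate, and we prove three results.

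1. For every loss and design, it takes $O((n+p)/\sqrt\epsilon)$ steps in expectation per halving of $\lambda$. No condition number, smoothness constant or model for the data is involved.
2. For the usual losses, it takes $O((n+p)\log(1/\epsilon))$ expected steps per linear piece of the *best* primal–dual interpolation scheme for the data at hand. It does so without monitoring its error.
3. There are least squares problems with $n\le p$ on which every $\epsilon$-accurate path has at least a constant times $p/\sqrt\epsilon$ sign changes. On these problems every spline approximation with the same duality gap as ours crosses that many knots.

Several ingredients are borrowed. Following piecewise linear monotone systems one breakpoint at a time goes back to Katzenelson (1965). Our splines approximate barrier functions, which Bach, Thibaux, and Jordan (2004) used for regularization paths in a predictor–corrector method. We smooth general losses by the entropic construction of Bubeck and Eldan (2015). Charging rank-one updates to the movement of individual coordinates is due to Karmarkar (1984). Our second result parallels the straight-line complexity bounds of Allamigeon et al. (2022) for the central path. Random perturbation is familiar from the analysis of the simplex method (Spielman and Teng 2004; Bach et al. 2025). The new tools are a counting inequality for randomly cut corners and a comparison inequality between the spline path and an arbitrary line segment (Lemmas 1 and 3).

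Section 2 presents the construction, the algorithm and the main theorems. Section 3 treats related regularization methods, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. RANDOMIZED GLOBAL APPROXIMATION OF THE PATH

### 2.1 The Duality Gap

Write $\beta=\beta^+-\beta^-$, $b=(\beta^+,\beta^-)$ and $m=n+2p$. With $\mathbb X$ the design matrix, put

$$z=\mathbf Ab=(\mathbb X\beta,\ \beta^+,\ \beta^-)\in\mathbb R^m.$$

For $k\le n$ let $g_k=L(y_k,\cdot)/n$. Constant losses can be discarded, so we assume that there are none. For $k>n$ let $g_k$ equal $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Then (1) is equivalent to minimizing $P_\lambda(b)=\sum_kg_k(z_k)+\lambda\mathbf 1'b$.

Call $(b,\theta)$ a *primal–dual pair* at $\lambda$ if

$$\mathbf A'\theta+\lambda\mathbf 1=0.\tag{2}$$

If $c=-\sum_{i\le n}\theta_i\mathbf x_i$, then (2) says that the entry of $\theta$ belonging to $\beta_j^\pm$ is $\pm c_j-\lambda$. With $g_k^*$ the convex conjugate, define

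$$G_k(z,\theta)=g_k(z)+g_k^*(\theta)-z\theta\ \ge 0.$$

The *gap* of the pair is $\sum_kG_k(z_k,\theta_k)=P_\lambda(b)+\sum_kg_k^*(\theta_k)$. It is nonnegative for every $b$, so it bounds $P_\lambda(b)-\min P_\lambda$. Set

$$\delta=\frac{\epsilon\Delta}{14m},\qquad\mathcal T_k=\{(z,\theta):G_k(z,\theta)\le14\delta\}.$$

A family of pairs is therefore $\epsilon$-accurate if each point $(z_k,\theta_k)$ stays in its *tube* $\mathcal T_k$.

### 2.2 Random Splines

The derivative of a quadratic spline is a polygonal line. We first place a strictly increasing polygon in each tube and then randomize it. The *area* of an edge means its width times its height.

*Observations.* Let $k\le n$. Let $\bar\psi(z)$ be the mean of the density in $\theta$ proportional to $\exp\{-G_k(z,\theta)/\delta\}$. Parametrize the graph of $\bar\psi$ by $t=\int_0^z(\bar\psi'/\delta)^{1/2}$. Let $R(t)$ be the supremum of the radii $R$ for which the arc over $[t-R,t+R]$ has its convex hull in $\mathcal T_k$. The vertices of the polygon are the points of this graph at

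$$t_{j+1}=t_j+R(t_j)/4,\qquad j\in\mathbb Z,\tag{3}$$

where $t_0$ is chosen so that one edge has midpoint $(0,\theta_k^0)$. If $R\equiv\infty$, as for squared error, the tube contains a line of positive slope. We then use that line, with no knots, and $\theta_k^0$ is its height at $0$.

*Coefficients.* Let $c^0=-\sum_{i\le n}\theta_i^0\mathbf x_i$ and fix a positive $\lambda_{\max}\ge2\|c^0\|_\infty$. For the coordinate $k$ belonging to $\beta_j^\pm$, put $z_k^0=\delta/\lambda_{\max}$ and $\theta_k^0=\pm c_j^0-\lambda_{\max}$. Take the vertices

$$\left(\tfrac23\,2^{l}z_k^0,\ \tfrac43\,2^{-l}\theta_k^0\right),\qquad l\in\mathbb Z.\tag{4}$$

One edge has midpoint $(z_k^0,\theta_k^0)$.

Appendix A.1 verifies two properties of these polygons:

(P1) Every edge has area at least $\delta/16$.

(P2) The convex hull of any two consecutive edges lies in the tube.

*Randomization.* From an edge of width $w$ whose midpoint has abscissa $o$, retain the part over

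$$[\,o-\xi' w/4,\ o+\xi w/4\,].$$

All the variables $\xi,\xi'$ are independent, with density $3(1-\xi)^2$ on $(0,1)$. Join consecutive retained parts by straight *cuts*. This is a random form of corner cutting (Chaikin 1974).

The result is the graph of a continuous, strictly increasing, piecewise linear function $\psi_k$, which lies in $\mathcal T_k$ by (P2). Its antiderivative $\tilde g_k$ is a quadratic spline. The *randomized EGA path* is

$$b(\lambda)=\arg\min_b\Big\{\sum_k\tilde g_k(z_k)+\lambda\mathbf 1'b\Big\},\qquad\theta_k(\lambda)=\psi_k(z_k(\lambda)).\tag{5}$$

The splines require only univariate calculations, and their knots can be generated as they are needed. They depend on the design only through the starting values in (4).

### 2.3 The Algorithm

The optimality condition for (5) is (2). It is linear in $(b,\lambda)$ until some $z_k$ meets a knot, which gives the following version of the generalized Lars algorithm.

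**Algorithm (Randomized EGA).**

*Step 1.* Set $\lambda=\lambda_{\max}$ and $b=(\delta/\lambda_{\max})\mathbf 1$. By construction this solves (5).

*Step 2.* Let $\mathbf W$ be the diagonal matrix of the current slopes of the $\psi_k$. Compute $d=(\mathbf A'\mathbf W\mathbf A)^{-1}\mathbf 1$.

*Step 3.* Move to $(b+\alpha d,\ \lambda-\alpha)$, where $\alpha$ is the first value at which some $z_k$ reaches a knot or $\lambda$ reaches the end of the desired range.

*Step 4.* In the first case, replace the $k$th slope by that of the next piece and return to Step 2.

Each step is a rank-one update. It costs $O(np)$ operations if we maintain the inverse in Step 2, or its $n\times n$ Woodbury counterpart when $p>n$. For $\lambda>\lambda_{\max}$, the vector $\beta=0$ remains $\epsilon$-accurate.

### 2.4 The Number of Steps

Let $I=[\lambda_1,\lambda_2]\subset(0,\lambda_{\max}]$ and $J=\lceil\log_2(\lambda_2/\lambda_1)\rceil$. Let $N(I)$ be the number of pairs $(\lambda,k)$ such that $\lambda\in I$ and $z_k(\lambda)$ is a knot. Expectations refer only to the knots, and the data are arbitrary.

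**Theorem 1.** *For every design and all finite, convex, nonnegative losses, the randomized EGA path has gap at most $\epsilon\Delta$ at every $\lambda$. With probability one, knots are reached one at a time and the algorithm computes this path. For an absolute constant $C$,*

$$E\,N(I)\le C(n+p)\left(\sqrt{J/\epsilon}+J\right).\tag{6}$$

Many paths can be interpolated with far fewer than $\epsilon^{-1/2}$ pieces, and an adaptive local method might exploit this. Define $K(I)$ as the smallest number of intervals into which $I$ can be divided so that each carries primal–dual pairs that are affine in $\lambda$ and have gap at most $\epsilon\Delta$. Interpolating fits together with their dual variables produces pairs of this form. So $K(I)$ is a lower bound on the grid size of every method that certifies its accuracy in this way, even one whose grid is chosen with hindsight.

We need a Markov-type condition on the loss. Call $g$ *$\Lambda$-regular*, where $\Lambda\ge1$, if the following holds for all $z_0$, all $w>0$ and every affine function $a$ of slope $h>0$. Whenever

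$$\rho:=w^{-2}\int_{z_0-w}^{z_0+w}|g'-a|\ \le\ h/\Lambda,\tag{7}$$

the function $g'-a$ is $\Lambda\rho$-Lipschitz on $[z_0-3w/4,\,z_0+3w/4]$. The squared error, logistic, Poisson, Huber, hinge, squared hinge and quantile losses are all regular with an absolute constant (Appendix A.5).

**Theorem 2.** *If the losses are $\Lambda$-regular, then for every design*

$$E\,N(I)\le C_\Lambda\,(n+p)\,\{K(I)+J\}\log(2/\epsilon),\tag{8}$$

*where $C_\Lambda$ depends only on $\Lambda$.*

When $n$ and $p$ are comparable, $n+p$ steps cost as much as one least squares fit. The global method then spends $O(\log(2/\epsilon))$ such fits for each grid point of the best local method and each halving of $\lambda$.

The order in Theorem 1 cannot be improved.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, whenever $\epsilon\le c$ and $p\ge C\log(1/\epsilon)$, some least squares problem with $n\le p$ has the following properties on $I=[1,2]$.*

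*(a) Along every $\epsilon$-accurate path, the coefficients change sign at least $cp/\sqrt\epsilon$ times in total.*

*(b) Suppose that a family of primal–dual pairs has gap at most $\epsilon\Delta$ and that each point $(z_k,\theta_k)$ stays on some polygon. Then these points change edges at least $cp/\sqrt\epsilon$ times in total.*

Part (a) applies to every method that adds or drops one variable per step. Part (b) applies to all spline approximations with this gap, including those tailored to the data.

The factor $n+p$ in (8) is also necessary. By convexity of $g_k+g_k^*$, linear interpolation of exact pairs at $\lambda$ and $\lambda'$ has gap at most $\frac14|\lambda-\lambda'|\cdot\big|\|\beta(\lambda)\|_1-\|\beta(\lambda')\|_1\big|$. Hence $K(I)=O(\epsilon^{-1/2})$ for the problem in Theorem 3.

### 2.5 Example: ℓ₁-Regularized Logistic Regression

For logistic regression, $\Delta=\log2$ and $|\theta_i^0|\le1/n$. With standardized predictors we may therefore take $\lambda_{\max}=2$. Theorem 1 then gives the path down to $\lambda=1/n$ in

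$$O\big((n+p)\{\sqrt{\log(n)/\epsilon}+\log n\}\big)$$

expected steps. This holds even for separable data and collinear predictors.

Now suppose that the exact path is Lipschitz on $I$ and has $T$ transition points. Interpolate exact pairs on a grid of mesh $h$ that contains these points. The coefficient gaps vanish, and each observation gap is $O(h^4)$. Thus $K(I)\le T+O(\epsilon^{-1/4})$, with a constant depending on the data. By Theorem 2, the same algorithm then takes only $O(\epsilon^{-1/4}\log(1/\epsilon))$ expected steps as $\epsilon\to0$.

## 3. RELATED REGULARIZATION PATHS

### 3.1 The Generalized Elastic Net and Support Vector Pursuit

The generalized elastic net of Yuan and Zou (2009) adds $\beta'\Omega\beta$ to (1), where $\Omega$ is positive semidefinite and absorbs the second tuning parameter. This term is a sum of at most $p$ squared linear forms. It amounts to extra observations with squared error loss, and it leaves $\Delta$ unchanged. Theorems 1 and 2 therefore hold with constants that do not depend on $\Omega$.

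Support vector pursuit, here without an intercept, is the case where $\mathbb X$ is a kernel matrix and $\Omega$ is a multiple of it. For every kernel, its path is computed in $O(n/\sqrt\epsilon)$ expected steps per halving of $\lambda$.

### 3.2 Paths With Exact Zeros

The unselected coefficients in (5) are small but need not be zero. The tubes give $|\beta_j|\le\epsilon\Delta/\{m(\lambda-|c_j|)\}$. For smooth losses, thresholding restores exact sparsity. Suppose that $L''\le\bar h$ and put $M=\bar h\|\mathbb X\|^2/n$. Soft-threshold $\beta(\lambda)$ at level $\{\epsilon\Delta/(Mm)\}^{1/2}$. This sets to zero every coefficient with $|c_j|\le\lambda-(M\epsilon\Delta/m)^{1/2}$.

The thresholded path is $3\epsilon$-accurate. Indeed, smoothness and the gap bound give $\|\nabla L_n(\beta)+c\|^2\le2M\epsilon\Delta$, and $\|c\|_\infty\le\lambda$. If thresholding subtracts the vector $r$, then $M\|r\|^2\le\epsilon\Delta/2$ and

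$$F_\lambda(\beta-r)-F_\lambda(\beta)\le(c'r-\lambda\|r\|_1)+\sqrt{2M\epsilon\Delta}\,\|r\|+\tfrac M2\|r\|^2\le2\epsilon\Delta.$$

## 4. DISCUSSION

A single spline approximation, fixed in advance and followed without correction, attains the optimal worst-case number of Lars steps. For regular losses it also competes with the best interpolation scheme on each data set. Some change to the original EGA path is unavoidable, because for least squares that path is the exact Lasso path.

The results have limits. They count steps in exact arithmetic, the constants have not been optimized, and we report no experiments. We do not claim a better running time than a grid of interior point solves using fast linear algebra. Finally, the lower bound is for $n$ comparable to $p$. When $p\gg n$, we do not know whether a Lars-type algorithm can replace $n+p$ in (6) by $n$ times a power of $\log p$.

## APPENDIX: PROOFS

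In A.1, A.2 and A.4 we divide the losses and $\lambda$ by $\delta$, so that $\delta=1$. We drop the index $k$ when it is fixed. The letters $c$ and $C$ denote positive constants that may change between occurrences.### A.1 Properties of the Splines

The function $G$ is convex in each argument separately, and

$$G(z,\theta')+G(z',\theta)=G(z,\theta)+G(z',\theta')+(z-z')(\theta-\theta').\tag{A.1}$$

In particular,

$$(z-z')(\theta-\theta')\ge-G(z,\theta)-G(z',\theta').\tag{A.2}$$

Let $k\le n$. Since $g$ is finite and not affine, $g^*$ is superlinear and its domain has interior points. So $\bar\psi$ is well defined, and $\bar\psi'$ and $\bar\psi''$ are the second and third central moments of a log-concave density.

We use two published facts about log-concave densities on the line. The absolute value of the third central moment is at most twice the variance to the power $3/2$ (Bubeck and Eldan 2015). The density at the mean is at least $1/e$ times its supremum (Fradelizi 1997). Because $\min_\theta G(z,\theta)=0$, the second fact gives $G(z,\bar\psi(z))\le1$. The first gives

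$$dz/dt=e^{\varphi(t)},\qquad d\theta/dt=e^{-\varphi(t)},\qquad|\varphi'|\le1\tag{A.3}$$

along the graph of $\bar\psi$. In particular, $t$ ranges over all of $\mathbb R$.

By (A.3), the bounding rectangle of the arc over $[t-1,t+1]$ has area at most $4(e-1)^2<12$. By (A.1) and separate convexity, it lies in the tube. Thus $R\ge1$.

By its definition, $R$ is either identically infinite or $1$-Lipschitz. In the second case, $t\mapsto t+R(t)/4$ is an increasing homeomorphism. Hence (3) is well defined, and $t_0$ exists by the intermediate value theorem. By (A.3) and the Cauchy–Schwarz inequality,

$$\text{area of edge }j\ \ge\ (t_{j+1}-t_j)^2\ \ge\ 1/16.\tag{A.4}$$

Also $t_{j+2}-t_j\le\frac9{16}R(t_j)$. This proves (P1) and (P2).

If $R\equiv\infty$, the closed convex hull of the graph lies in the tube. It has a nonzero recession direction in the closed positive quadrant and one in the closed negative quadrant. By (A.2), its segments of slope $-1$ have bounded length, so these directions are opposite. The hull is therefore a union of parallel lines. They cannot be horizontal or vertical, because there would then be two distinct such lines, contradicting (A.2).

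For $k>n$, we have $G=|z\theta|$ on $\{z\ge0\ge\theta\}$ and $|z^0\theta^0|\in[1/2,3/2]$. Each edge in (4) has area $\frac49|z^0\theta^0|$. On the hull of two consecutive edges, $|z\theta|$ lies between $\frac89|z^0\theta^0|$ and $\frac{25}{18}|z^0\theta^0|$. Again (P1) and (P2) hold.

Every point of a tube satisfies $z\theta\ge-g(0)-14$, so $\tilde g_k$ decreases at most logarithmically at infinity. For $k>n$, $\tilde g_k$ tends to infinity at $0$. The objective in (5) is therefore coercive and strictly convex, with a unique interior minimizer that is continuous in $\lambda$.

On a compact interval, the path meets finitely many pieces of each spline. Each choice of pieces is valid on an interval of $\lambda$, where the path is affine. Hence the path is piecewise linear. All of this remains true if some $\xi$ is set to $1$.

### A.2 Counting the Knots

Put $\nu_k(z)=1/w$ on the retained part of an edge of width $w$, and $\nu_k(z)=0$ elsewhere. With dots denoting derivatives along the path, define

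$$\mathcal E(I)=\int_I\sum_k\nu_k(z_k)^2\,\dot z_k^2\,d\lambda .$$

On the retained part of an edge of area $\mathfrak a$, (P1) gives

$$\nu^2\dot z^2=\dot z\dot\theta/\mathfrak a\le16\,\dot z\dot\theta.\tag{A.5}$$

The resulting bound on $\nu^2\dot z^2$ holds everywhere, because $\dot z\dot\theta\ge0$.

**Lemma 1.** $E\,N(I)\le30\,\{m\,|I|\,E\,\mathcal E(I)\}^{1/2}$.

*Proof.* Consider the knot $o+\xi w/4$ of spline $k$, and condition on all random variables except $\xi$. Let $z^\circ(\lambda)$ be the $k$th coordinate of the path obtained with $\xi=1$, and put $f=4(z^\circ-o)/w$.

The actual $\psi_k$ and the one with $\xi=1$ agree on $[o,o+\xi w/4]$. By uniqueness of the solution of (2), the two paths coincide whenever either has its $k$th coordinate in this interval. So the knot is hit exactly when $f(\lambda)=\xi$.

Since $f$ is piecewise linear and $P(\xi>f)=(1-f)^3$, the expected number of hits is

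$$\int_I3(1-f)^2\,1_{\{0<f<1\}}|\dot f|\,d\lambda=E\int_I\frac{3|\dot f|}{1-f}\,1_{\{0<f<\xi\}}\,d\lambda\le E\int_I\frac{12\,\nu_k|\dot z_k|}{1-\xi}\,1_{\{o<z_k<o+\xi w/4\}}\,d\lambda .$$

The knots to the left of midpoints are treated in the same way.

The edge midpoints divide the domain of $\psi_k$ into half-open cells, each containing two knots. Let $H_k(\lambda)$ be the larger of the two values of $(1-\xi)^{-1}$ in the cell containing $z_k(\lambda)$. Put $H_k=0$ for a spline without knots. Summing over the knots gives

$$E\,N(I)\le12\,E\int_I\sum_kH_k\,\nu_k|\dot z_k|\,d\lambda .\tag{A.6}$$

For fixed $\lambda$, the cell containing $z_k(\lambda)$ does not depend on the randomization of spline $k$. To see this, take two realizations that differ only in that spline, with solutions $(z,\theta)$ and $(z^*,\theta^*)$. By (2),

$$\sum_l(z_l-z_l^*)(\theta_l-\theta_l^*)=0.$$

The terms with $l\ne k$ are nonnegative by monotonicity. Both versions of $\psi_k$ pass through all the edge midpoints. If $z_k$ and $z_k^*$ were in different cells, the $k$th term would therefore be positive, a contradiction.

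It follows that $E\,H_k(\lambda)^2\le2E(1-\xi)^{-2}=6$. Applying the Cauchy–Schwarz inequality to (A.6) completes the proof. ∎

### A.3 Proof of Theorem 1

The path satisfies (2) and stays in the tubes, so its gap is at most $14m\delta=\epsilon\Delta$.

The proof of Lemma 1 shows that, almost surely, each knot is hit finitely often. Take two knots of different splines, and set the variable $\xi$ of the second to $1$. In the resulting path the first knot is almost surely hit at finitely many values of $\lambda$, which do not depend on $\xi$. A simultaneous hit in the actual path requires $f(\lambda)=\xi$ at one of these values, and this has probability zero.

By the Sherman–Morrison formula, changing the $k$th slope multiplies $(\mathbf Ad)_k$ by a ratio of positive determinants. So $z_k$ continues into the next piece, and the algorithm follows (5).

Differentiating (2) gives $\sum_k\dot z_k\dot\theta_k=-\mathbf 1'\dot b$. Write $\ell(\lambda)=L_n(\beta(\lambda))$. Accuracy implies that $0\le\ell\le2\Delta$ and that $P_{\lambda_1}(b(\lambda_1))\le P_{\lambda_1}(b(\lambda_2))+\epsilon\Delta$. Together with (A.5), this gives

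$$\mathcal E(I)\le\frac{16}\delta\,\mathbf 1'\{b(\lambda_1)-b(\lambda_2)\}\le\frac{16}{\delta\lambda_1}\{\ell(\lambda_2)-\ell(\lambda_1)+\epsilon\Delta\}.$$

Lemma 1 now yields

$$E\,N(I)\le Cm\left\{\frac{|I|}{\lambda_1}\left(\frac{E\ell(\lambda_2)-E\ell(\lambda_1)}{\epsilon\Delta}+1\right)\right\}^{1/2}.\tag{A.7}$$

Divide $I$ into $J$ intervals whose endpoints have ratio at most $2$, and apply (A.7) to each. The differences of $E\ell$ telescope. By the Cauchy–Schwarz inequality, the total is at most $Cm\{J(2/\epsilon+J)\}^{1/2}$, which proves (6). ∎

### A.4 Proof of Theorem 2

We use the coordinate $\sigma=(z+\theta)/2$, which increases strictly along every monotone curve. A translation followed by a map $(z,\theta)\mapsto(\alpha z,\theta/\alpha)$, with $\alpha>0$, preserves products of increments. It therefore preserves (A.1)–(A.5) and regularity, and we make such changes of coordinates freely.

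The first lemma says that the spline has long, well-aligned pieces wherever the loss is nearly quadratic.

**Lemma 2.** *Let $k\le n$ and $B\ge4$. Suppose that $G(z_0+s,\theta_0+s)\le1$ for $|s|\le B$. A piece of the graph of $\psi_k$ containing the point with $\sigma=(z_0+\theta_0)/2$ satisfies $|d(z-\theta)/d\sigma|\le C/B$. If this piece is part of an edge, that edge has area at least $cB^2$.*

*Proof.* Translate so that $z_0=\theta_0=0$. Comparing a point with $(\sigma,\sigma)$ in (A.2) gives

$$|z-\theta|\le2\{1+G(z,\theta)\}^{1/2}\qquad\text{when }|\sigma|\le B.\tag{A.8}$$

In this range, therefore, $|z-\theta|\le8$ in the tube and $|z-\theta|\le\sqrt8$ on the graph of $\bar\psi$. The first bound settles the case where $\psi_k$ is a line.

Apply (A.1) to $(z,z)$ and $(\theta,\theta)$. It shows that $G\le10$ on the convex set $\{|z-\theta|\le\sqrt8,\ |\sigma|\le B-2\}$. So the arc of $\bar\psi$ with $|\sigma|\le B-2$ has its hull in the tube.

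Along this arc, $d\sigma/dt=\cosh\varphi$ and $d(z-\theta)/d\sigma=2\tanh\varphi$. We claim that $|\varphi|\le4$. Otherwise, start at a point with $|\varphi|>4$ and move a $\sigma$-distance of $4$ in the direction of $\sigma=0$. By (A.3), this takes less than one unit of $t$, and $|\varphi|\ge3$ throughout. Then $z-\theta$ changes by at least $8\tanh3>2\sqrt8$, which contradicts (A.8).

Hence $R(t^*)\ge(B-2)/\cosh4$ at the point $t^*$ where $\sigma=0$. If $t_j\le t^*\le t_{j+1}$, the Lipschitz property of $R$ gives $t_{j+1}-t_j\ge R(t^*)/5\ge cB$. By (A.4), edge $j$ has area at least $cB^2$. Since $d\sigma/dt\ge1$, its $\sigma$-extent is at least $cB$.

The piece in question is either part of such an edge or a cut covering at least a quarter of its $\sigma$-extent. In both cases it lies on a segment in the tube that meets $\sigma=0$ and has $\sigma$-extent at least $cB$. The slope bound follows from (A.8). ∎

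The next lemma compares the path with an arbitrary line segment, one coordinate at a time. From now on, constants may depend on $\Lambda$.

**Lemma 3.** *Let $(\hat z,\hat\theta)(\tau)$ be affine on $[-1,1]$, with*

$$\gamma=1+\int_{-1}^1G(\hat z,\hat\theta)\,d\tau<\infty.$$

*Let $(z,\theta)(\tau)$ be a continuous piecewise linear curve on the graph of $\psi_k$. Put $u=z-\hat z$ and $v=\theta-\hat\theta$. There is a Lipschitz function $\Psi$ such that, almost everywhere on $[-1/4,1/4]$,*

$$|\Psi|\le C(\gamma+|uv|),\qquad\nu^2\dot z^2\le32(\dot u\dot v+\dot\Psi)+C(\gamma+|uv|).\tag{A.9}$$

*Proof.* Let $(a_1,a_2)$ be the velocity of the segment, and let $S_0$ be a sufficiently large constant.

*Case 1: $a_1a_2\le S_0^2\gamma$.* Take $\Psi=a_1v+a_2u$. Then $\dot z\dot\theta=\dot u\dot v+\dot\Psi+a_1a_2$, so (A.5) gives the second inequality.

Choose $\tau_\pm\in\pm[1/2,1]$ at which the segment has $G\le2\gamma$, and put $s=\tau_\pm-\tau$. By (A.2), $(u-sa_1)(v-sa_2)\ge-14-2\gamma$. That is,

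$$s\Psi\le uv+s^2a_1a_2+14+2\gamma .$$

The two values of $s$ have opposite signs, and $1/4\le|s|\le5/4$. The first inequality follows.

Every coefficient coordinate falls under this case. For $k>n$ we have $\hat z\ge0\ge\hat\theta$ on $[-1,1]$. Therefore $|a_1a_2|\le|\hat z(0)\hat\theta(0)|$ and $G(\hat z,\hat\theta)\ge(1-|\tau|)^2|\hat z(0)\hat\theta(0)|$. These give $|a_1a_2|\le3\gamma/2$.

*Case 2: $S:=\sqrt{a_1a_2}>S_0\sqrt\gamma$.* Change coordinates, and reverse $\tau$ if necessary, so that $\hat z=\hat\theta=S\tau$.

By (A.2), the graph of $\partial g$ satisfies $(z-\theta)^2\le4G(\sigma,\sigma)$. Each of the intervals $\pm[0.95S,S]$ contains a $\sigma$ with $G(\sigma,\sigma)\le20\gamma$. Hence the part of this graph over $|z|\le0.9S$ has $|\sigma|\le S$. Since $dz\le2\,d\sigma$, the Cauchy–Schwarz inequality gives

$$\int_{-0.9S}^{0.9S}|g'(z)-z|\,dz\le4\int_{-S}^SG(\sigma,\sigma)^{1/2}d\sigma\le6S\sqrt\gamma .$$

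For large $S_0$, condition (7) holds with $h=1$ and $w=0.9S$. Put $B=S/(16\Lambda\sqrt\gamma)$, so that $4\le B\le S/16$. By regularity, $g'(z)-z$ is $1/(2B)$-Lipschitz on $|z|\le0.675S$. Together with the integral bound, this gives $|g'(z)-z|\le C\sqrt\gamma$ there.

Now take a point $(z_0,\theta_0)$ of the graph of $g'$ with $|\sigma|\le S/2$. It has $|z_0|\le0.55S$. For $|s|\le B$, the point $(z_0+s,\theta_0+s)$ is within $1/2$ of the graph vertically and within $1$ horizontally. By (A.1), it has $G\le1$. Lemma 2 thus shows that, wherever $|\sigma|\le S/2$, the spline and its edges satisfy

$$\left|\frac{d(z-\theta)}{d\sigma}\right|^2\le\frac{C\gamma}{S^2},\qquad\frac{S^2}{\mathfrak a}\le C\gamma .\tag{A.10}$$

We also need a bound outside this range. By (A.2), points of the spline and of the graph of $g'$ with the same $\sigma$ differ by at most $4$ in each coordinate. So both coordinates of the spline are at least $3S/8$ when $\sigma\ge S/2$. For $|\tau|\le1/4$, we then have $\min(u,v)\ge S/8$ and $\max(u,v)\ge\sigma/2$. Negative $\sigma$ is symmetric, and therefore

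$$uv\ge S|\sigma|/16\ge S^2/32\qquad\text{when }|\sigma|\ge S/2.\tag{A.11}$$

Define $\Phi$ along the spline by

$$\Phi|_{\sigma=0}=0,\qquad\frac{d\Phi}{d\sigma}=\left(\sqrt{\frac{dz}{d\sigma}}-\sqrt{\frac{d\theta}{d\sigma}}\right)^2,$$

and take $\Psi=S\Phi$. The derivative of $\Phi$ is at most $\min\{2,|d(z-\theta)/d\sigma|^2\}$. For $|\sigma|\le S/2$, (A.10) gives $|\Psi|\le C\gamma$. Otherwise, (A.11) gives $|\Psi|\le2S|\sigma|\le32uv$. This proves the first inequality.

Let $\omega=\operatorname{sign}(\dot z)(\dot z\dot\theta)^{1/2}$. Then $\dot\Phi=\dot z+\dot\theta-2\omega$, so

$$\dot u\dot v+\dot\Psi=(\dot z-S)(\dot\theta-S)+S\dot\Phi=(\omega-S)^2\ge0.$$

This proves the second inequality where $\nu=0$. On the retained part of an edge,

$$\nu^2\dot z^2=\omega^2/\mathfrak a\le32(\omega-S)^2+2S^2/\mathfrak a .$$

The last term is at most $C(\gamma+|uv|)$, by (A.10) when $|\sigma|\le S/2$ and by (A.11) and (P1) otherwise. ∎

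To prove the theorem, take an interval carrying affine primal–dual pairs $(\hat b,\hat\theta)$ with gap at most $14m$. Parametrize it by $\tau\in[-1,1]$ and apply Lemma 3 to every coordinate. Then $\sum_k\gamma_k\le29m$.

Both families of pairs satisfy (2), so $u=\mathbf A(b-\hat b)$ and $\mathbf A'v=0$. Consequently,

$$\sum_ku_kv_k=0,\qquad\sum_k\dot u_k\dot v_k=0.$$

By (A.2), $u_kv_k\ge-14-G_k(\hat z_k,\hat\theta_k)$. The first identity therefore gives $\sum_k|u_kv_k|\le56m$.

Sum (A.9) over $k$, using the second identity. Multiply by a fixed nonnegative Lipschitz cutoff that equals $1$ on $[-1/8,1/8]$ and vanishes at $\pm1/4$. Integrating the terms $\dot\Psi_k$ by parts gives, for every realization of the knots,

$$\int_{-1/8}^{1/8}\sum_k\nu_k^2\dot z_k^2\,d\tau\le Cm.$$

The product $|I|\,\mathcal E(I)$ is unchanged by affine reparametrization. By Lemma 1, the middle eighth of our interval contributes at most $Cm$ expected steps.

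Finally, refine an optimal partition of $I$ into at most $K(I)+J$ intervals $[\lambda',\lambda'']$ with $\lambda''\le2\lambda'$. In each, set aside two end intervals of length $\min\{\epsilon\lambda',(\lambda''-\lambda')/2\}$. By (A.7), these contribute at most $Cm$. The remainder is covered by the middle eighths of $O(\log(2/\epsilon))$ subintervals of $[\lambda',\lambda'']$. Summing proves (8). ∎

### A.5 Regularity of the Usual Losses

Write $U=[z_0-w,z_0+w]$, and let $U'$ be its middle three quarters. Assume (7) with $\Lambda>200$.

If $g'$ is constant on a subinterval of length $l$, then $hl^2/4\le hw^2/\Lambda$, so $l<w/4$. For the hinge and quantile losses, (7) is therefore impossible. For the squared error, Huber and squared hinge losses, $g'-a$ must be affine on $U'$. Its slope is then at most $16\rho/9$ in absolute value.

For the logistic and Poisson losses, monotonicity of $g'$ and (7) give $|g'-a|\le hw/10$ on $U'$. The increments of $g'$ over the four quarters of $U'$ are thus within a factor of $4$ of one another. Up to scale, $g''$ is within a factor of $4$ of $e^{-|z|}$ in the first case and equals $e^z$ in the second. Comparing two adjacent quarters on the same side of $0$ shows that $w\le8$.

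For these two losses, $g'''$ equals $-g''\tanh(z/2)$ and $g''$, respectively. On the quarter of $U$ farthest from $0$, it has constant sign and magnitude at least $c\sup_U|g'''|$. Averaging second differences of $g'-a$ on that quarter gives $\rho\ge cw\sup_U|g'''|$. By Taylor's formula,

$$\sup_U|g''-h|\le C\Big(\rho+w\sup_U|g'''|\Big)\le C\rho. \qquad∎$$

### A.6 Proof of Theorem 3

We encode an iterated tent map in the ℓ₁ norm. Repeated folding of this kind is familiar from the polyhedral approximations of Ben-Tal and Nemirovski (2001).

Let $D$ be the largest integer with $4^D\epsilon\le c_0$, where $c_0$ is a small absolute constant. Put $q=p-3D-2$, $\alpha=1/100$ and $\kappa=4^{-D}/8$. With suitable constants in the theorem, $D$ is large and $q\ge p/2$.

Let $V\subset\mathbb R^p$ be the subspace, parametrized by $(e,u_0,\dots,u_D)$, whose coordinates are

- $u_0$ and $\alpha e$;
- $\alpha4^{-k}\{(u_k+e)/4\pm u_{k-1}/2\}$ and $\alpha4^{-k}(e-u_k)/4$, for $k=1,\dots,D$;
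- $q$ *output* coordinates, each equal to $\zeta u_D$, where $\zeta=\alpha\kappa/q$.

Reading $u_0$ and $e$ from the first two coordinates, set

$$L_n(\beta)=\tfrac12(e-1)^2+\tfrac12(u_0-2)^2+H\operatorname{dist}(\beta,V)^2 .$$

This is a least squares loss with $n=p-D$ and $\Delta=5/2$. We first study the problem restricted to $V$ and then take $H$ large.

On $V$, $\|\beta\|_1=|u_0|+\alpha Q$, where

$$Q=|e|+\sum_{k=1}^D4^{-k}Q_k+\kappa|u_D|,\qquad Q_k=\max\{|u_{k-1}|,|u_k+e|/2\}+|e-u_k|/4 .$$

With $r_k=u_k-2|u_{k-1}|+e$, we have

$$Q_k\ge e/2+|u_{k-1}|/2+|r_k|/4,$$

with equality if $r_k=0$ and $|u_{k-1}|\le e$.

Suppose that $|u_0|\le e$. Define $u_0^*=u_0$ and $u_k^*=2|u_{k-1}^*|-e$, so that $|u_k^*|\le e$. Let $Q_k^*$ and $Q^*$ be the values at these iterates, and put $\rho_k=|u_k-u_k^*|$. Since $|r_k|\ge\rho_k-2\rho_{k-1}$, we obtain $Q_k-Q_k^*\ge\rho_k/4-\rho_{k-1}$. The weighted sum telescopes, giving

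$$Q-Q^*\ge(4^{-D-1}-\kappa)\rho_D=\kappa\rho_D.\tag{A.12}$$

The minimum of $Q$ over $u_1,\dots,u_D$ is a seminorm of $x=(e,u_0)$. Setting these variables to zero shows that it is at most $2\|x\|$. By strong convexity, the optimal $x(\lambda)$ is continuous on $[1,2]$ and lies within $4\alpha=0.04$ of $(1,2-\lambda)$. Hence $u_0/e$ sweeps through $[1/4,3/4]$.

Now $u_D^*=e\,T^D(u_0/e)$, where $T^D$ is the $D$th iterate of $T(t)=2|t|-1$. It oscillates between $-1$ and $1$ with period $2^{2-D}$. We can therefore find $c2^D$ disjoint intervals of $\lambda$, each containing three *test values* at which $u_0/e\in[1/4,3/4]$ and $T^D(u_0/e)$ equals $1$, $1/2$ and $-1$.

At a test value, consider a point of $V$ whose objective exceeds the minimum over $V$ by at most $2\epsilon\Delta$. Strong convexity gives $\|x-x(\lambda)\|\le C\sqrt\epsilon$. In particular $|u_0|\le e$, so (A.12) gives $\rho_D\le C4^D\epsilon$. Because $u_D^*$ is $2^{D+1}$-Lipschitz in $x$,

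$$|u_D-u_D^*(x(\lambda))|\le C(\sqrt{c_0}+c_0).$$

An $\epsilon$-accurate point of the unrestricted problem has bounded norm and lies within $O(H^{-1/2})$ of $V$. For large $H$, the last bound applies to its projection onto $V$. Choose $c_0$ small and then $H$ large. At the three test values, every output coordinate of every $\epsilon$-accurate point then has $\beta_j/\zeta$ within $0.05$ of $1$, $1/2$ and $-1$, respectively. This forces at least $cq2^D$ sign changes and proves (a).

For (b), write $s_j^\pm=\lambda\mp c_j\ge0$, so that $s_j^++s_j^-=2\lambda\ge2$. Variable $j$ contributes $\beta_j^+s_j^++\beta_j^-s_j^-$ to the gap. Fix one of the disjoint intervals. By Markov's inequality, at least $q/2$ output variables contribute at most $6\epsilon\Delta/q\le\zeta/100$ at all three test values.

Take such a variable. At the first two test values, $\beta_j^+\ge0.45\zeta$, so $s_j^+\le0.023$ and $\beta_j^-\le0.006\zeta$. Hence $\beta_j^+/\zeta$ is within $0.06$ of $1$ and of $1/2$, respectively. At the third value, the symmetric argument gives $s_j^+\ge1.9$ and $\beta_j^+\le0.006\zeta$.

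The three points $(\beta_j^+,-s_j^+)$ are not collinear, so they cannot lie on one edge. Summing over the variables and intervals gives at least $cq2^D\ge cp/\sqrt\epsilon$ changes of edge. ∎
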